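# Gradient Methods for Nonconvex $(L_0,L_1)$-Smooth Problems: Global Guarantees up to the Sharp Radius $\pi/(2L_1)$

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks what $(L_0,L_1)$-smoothness alone guarantees about function values, with no convexity, quasar-convexity, or Polyak–Łojasiewicz condition. The benchmark is the global minimum over the ball of radius $R$ around the initial point, and the output may leave this ball. The answer changes at $R=\pi/(2L_1)$. Below this radius, the normalized gradient method with a $\Delta$-inexact gradient reaches the benchmark up to an error that depends neither on the dimension nor on the size of the gradients. For $\Delta=0$, this error is optimal up to an absolute constant, and for $L_0=\Delta=0$ it vanishes. Above this radius, any bounded error requires exponentially many queries in the dimension. For $(0,M)$-smooth functions, we also find exactly how far from the initial point an efficient method must go. This distance is $R$ if $MR\le1$, and it is $(b\cot b-\ln\cos b)/M$ if $MR=b/\sin b$ with $0<b<\pi/2$. A gradient method with look-ahead attains it to any relative accuracy.

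*Keywords:* gradient method, $\Delta$-inexact gradient, $(L_0,L_1)$-smooth function, nonconvex optimization, minimization over a ball, lower complexity bounds

## 1. INTRODUCTION

In many learning problems, the curvature of the loss grows with its gradient. The $(L_0,L_1)$-smoothness condition

$$\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\| \tag{1}$$

was introduced in [1] to describe this effect and was extended to once differentiable functions in [2, 3]. The standard nonconvex theory under (1) bounds the norm of the gradient [1–4]. Bounds on function values usually rely on additional structure, such as convexity [4–6].

Our starting point is the paper of Ablaev et al. [7]. It studies the gradient method with an additively inexact gradient on quasar-convex problems and singles out the nonconvex $(0,M)$-smooth functions. This class has an unusual property: a function in it that has a stationary point is constant (see Remark 1, and [8, Proposition A.5] for the same observation about convex sums). Quasar-convexity presupposes a minimizer, so the hypotheses of [7, Theorems 2 and 3] hold only for constants.

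The same property suggests a question. A nonconstant $(0,M)$-smooth function has no local minima and no saddle points. Is any convexity assumption needed at all? More precisely, *for which $R$ can one efficiently find a point at least as good as every point within distance $R$ of the initial one?*

The closest earlier results are the following.

Polyak's convexity principle [9] shows that smooth nonconvex problems behave like convex ones on small balls. For a single function, it applies when $R<\|\nabla f(x_0)\|/(2L)$, where $L$ is the Lipschitz constant of the gradient on the ball. On the $(0,M)$-smooth class, this covers $MRe^{MR}<1/2$, that is, $MR$ up to about $0.35$.

In [10], the full-step conditional gradient method was shown to find the global minimum of an approximately linear function. The underlying requirement is that the level sets be less curved than the constraint. On our class, this contraction argument works for $MR<1$.

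Ball-proximal methods [11] obtain global nonconvex guarantees by treating minimization over a ball as an oracle, which is intractable in general. The idea of letting the radius of movement exceed the radius of comparison appears in [12] for linear functions on polytopes.

Finally, minimizing the convex function $f(x)+\frac L2\|x-x_0\|^2$ over the ball gives the well-known error bound $LR^2/2$. Under (1), this bound grows with $\|\nabla f(x_0)\|$.

We show that guarantees independent of the gradient size extend to $L_1R<\pi/2$ (Theorem 1) and fail beyond this value (Theorem 3). For $1<MR<\pi/2$, finding the minimizer over the ball takes exponentially many queries, yet a point at least as good is easy to find outside the ball. Theorems 2 and 3 determine exactly how far outside one must go.

## 2. PROBLEM STATEMENT AND PRELIMINARIES

Throughout, $L_0\ge0$ and $L_1>0$. Norms are Euclidean for vectors and spectral for matrices, and $B(x,d)$ is the closed ball with center $x$ and radius $d$.

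**Definition 1** [3]. A function $f\in C^1(\mathbb R^n)$ is *$(L_0,L_1)$-smooth* if, for all $x,y$,

$$\|\nabla f(y)-\nabla f(x)\|\le\Big(L_0+L_1\max_{z\in[x,y]}\|\nabla f(z)\|\Big)\|y-x\|. \tag{2}$$

If $p(t)$ is the gradient of such a function along a line traversed at unit speed, then

$$\|p'(t)\|\le L_0+L_1\|p(t)\|\quad\text{for almost all }t. \tag{3}$$

Conversely, suppose that $\nabla f$ is locally Lipschitz and (1) holds almost everywhere. Integration gives (2) on almost every segment, and continuity extends it to all segments. The definition used in [2, 7] implies (2) with the same constants, so our upper bounds apply to it as well. Sharpness is understood with respect to (2).

*Example 1.* The function $e^{x_1}\cos x_2$ is $(0,1)$-smooth, since its gradient and Hessian both have norm $e^{x_1}$.

*Example 2.* Let $\varphi(t)=1/(1+e^t)$. Suppose that $\|a_i\|\le1$ and $\langle a_i,z\rangle\ge\gamma>0$ for some unit vector $z$. The nonconvex sigmoid loss $f(x)=\sum_i\varphi(\langle a_i,x\rangle)$ is $(0,1/\gamma)$-smooth. Indeed, $|\varphi''|\le-\varphi'$ gives $\|\nabla^2f\|\le-\langle\nabla f,z\rangle/\gamma$.

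Put

$$m(x,d)=\min_{u\in B(x,d)}f(u). \tag{4}$$

Given $x_0$ and $R>0$, we seek a point $\hat x\in\mathbb R^n$ with

$$f(\hat x)\le m(x_0,R)+E, \tag{5}$$

where the error $E\ge0$ is as small as possible. We write $r=L_1R$. As in [7], a *$\Delta$-inexact gradient* is any vector $\widetilde\nabla f(x)$ with $\|\widetilde\nabla f(x)-\nabla f(x)\|\le\Delta$.

Section 3 solves (5) for $r<\pi/2$ using inexact gradients. Section 4 treats $(0,M)$-smooth functions and makes $\|\hat x-x_0\|$ as small as possible. Section 5 gives the lower bounds.

## 3. GRADIENT METHOD FOR $(L_0,L_1)$-SMOOTH NONCONVEX FUNCTIONS

The analysis follows a ball that moves with the iterates and shrinks to a point, while the minimum of $f$ over it barely increases. We need three lemmas. The first is known.

**Lemma 1** (cf. [4, Lemma 2.5]). *For an $(L_0,L_1)$-smooth function and all $x,y$,*

$$L_0+L_1\|\nabla f(y)\|\le e^{L_1\|y-x\|}\big(L_0+L_1\|\nabla f(x)\|\big). \tag{6}$$

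*If $L_1\|y-x\|\le1$, then*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac34\big(L_0+L_1\|\nabla f(x)\|\big)\|y-x\|^2. \tag{7}$$

**Proof.** Gronwall's inequality and (3) give (6). Substitute (6) into (3), integrate twice, and use $e^t-1-t\le\frac34t^2$ on $[0,1]$. ∎

*Remark 1.* If $L_0=0$, then (6) shows that the gradient vanishes either everywhere or nowhere.

**Lemma 2.** *Let $\|u-x\|\le d\le\pi/(2L_1)$, and let $w$ be a unit vector with $\widetilde\nabla f(x)=\|\widetilde\nabla f(x)\|w$. Then*

$$\langle\nabla f(u),w\rangle\ge\|\nabla f(u)\|\cos(L_1d)-5(L_0d+\Delta). \tag{8}$$

**Proof.** Let $p(t)$, $0\le t\le\ell=\|u-x\|$, be the gradient along the segment from $x$ to $u$. Define

$$A(t)=\frac{L_1\,p'(t)p(t)^{\top}}{(L_0+L_1\|p(t)\|)\|p(t)\|},$$

with $A(t)=0$ where $p(t)=0$. By (3), $\|A\|\le L_1$ and $\|p'-Ap\|\le L_0$ almost everywhere.

Let $q'=Aq$ and $q(0)=\widetilde\nabla f(x)$. Either $q\equiv0$, or $q$ never vanishes and $q/\|q\|$ moves on the unit sphere at speed at most $L_1$. In both cases,

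$$\langle q(\ell),w\rangle\ge\|q(\ell)\|\cos(L_1d).$$

By Gronwall's inequality, $\|p(\ell)-q(\ell)\|\le e^{L_1d}(L_0d+\Delta)$. Therefore,

$$\langle p(\ell),w\rangle\ge\|p(\ell)\|\cos(L_1d)-\big(1+\cos(L_1d)\big)e^{L_1d}(L_0d+\Delta).$$

The function $(1+\cos t)e^t$ increases on $[0,\pi/2]$, and $e^{\pi/2}<5$. ∎

**Lemma 3.** *Let $u$ minimize $f$ over $B(x,d)$, where $d>0$, and put $Q=\|\nabla f(u)\|$. Let $\|w\|=1$, $h\ge0$, $0\le\tau\le d$, and $L_1(h+\tau)\le1$. Then*

$$m(x-hw,d-\tau)\le m(x,d)-h\langle\nabla f(u),w\rangle+\tau Q+\tfrac34(L_0+L_1Q)(h+\tau)^2. \tag{9}$$

**Proof.** Put $z=(x-u)/d$, so that $\|z\|\le1$. The point

$$u'=u-hw+\tau z=(x-hw)-(d-\tau)z$$

lies in $B(x-hw,d-\tau)$. Apply (7) to $u$ and $u'$. ∎

**Algorithm 1** (the normalized gradient method).

1. Input: $x_0$, $L_1$, and $R<\pi/(2L_1)$. Set $d_0=R$ and $k=0$.
2. Put $c_k=\cos(L_1d_k)$ and $h_k=Rc_k/7$.
3. Choose a unit vector $w_k$ with $\widetilde\nabla f(x_k)=\|\widetilde\nabla f(x_k)\|w_k$.
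4. Put $x_{k+1}=x_k-h_kw_k$ and $d_{k+1}=\max\{0,\,d_k-h_kc_k/2\}$.
5. If $d_{k+1}=0$, output $\hat x=x_{k+1}$. Otherwise, increase $k$ and return to line 2.

The method uses neither function values nor the parameters $L_0$ and $\Delta$. Denote

$$T=\int_0^R\frac{dt}{\cos(L_1t)}=\frac1{L_1}\ln\tan\Big(\frac\pi4+\frac r2\Big)\ge R. \tag{10}$$

**Theorem 1.** *Let $f$ be $(L_0,L_1)$-smooth and $r=L_1R<\pi/2$. Algorithm 1 stops after at most $1+18\tan(r)/r$ iterations, and*

$$f(\hat x)\le\min_{\|u-x_0\|\le R}f(u)+15(L_0R+\Delta)T. \tag{11}$$

**Proof.** We have $L_1h_k\le c_k/4$. Apply Lemma 3 with $\tau=d_k-d_{k+1}\le h_kc_k/2$, and estimate the inner product by Lemma 2. Since $\frac34(h_k+\tau)^2\le2h_k^2$,

$$\begin{aligned}
m(x_{k+1},d_{k+1})-m(x_k,d_k)
&\le-h_kQ\Big(\frac{c_k}2-2L_1h_k\Big)+5h_k(L_0R+\Delta)+2L_0h_k^2\\
&\le6h_k(L_0R+\Delta).
\end{aligned} \tag{12}$$

For $t\in[d_{k+1},d_k]$, we have $\cos(L_1t)\le c_k+L_1h_kc_k/2\le\frac98c_k$. Hence, whenever $d_{k+1}>0$,

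$$h_k=\frac{2(d_k-d_{k+1})}{c_k}\le\frac94\int_{d_{k+1}}^{d_k}\frac{dt}{\cos(L_1t)}.$$

A final step has length at most $R/7\le T/7$, so

$$\sum_kh_k\le\tfrac52T. \tag{13}$$

At every nonfinal step, $d_k-d_{k+1}=Rc_k^2/14$. Thus,

$$\int_{d_{k+1}}^{d_k}\frac{dt}{\cos^2(L_1t)}\ge\frac{64}{81}\cdot\frac R{14}>\frac R{18}.$$

The same integral over $[0,R]$ equals $\tan(r)/L_1$, which bounds the number of iterations. Finally, sum (12), use (13), and note that $m(\hat x,0)=f(\hat x)$. ∎

*Remark 2.* The method of [7],

$$x_{k+1}=x_k-\frac{\alpha\,\widetilde\nabla f(x_k)}{L_0+L_1(\|\widetilde\nabla f(x_k)\|+\Delta)},$$

has a similar guarantee. If $f$ is nonconstant and $0<\alpha\le r\cos(r)/7$, then

$$\inf_kf(x_k)\le m(x_0,R)+20(L_0R+\Delta)T.$$

Indeed, its step lengths satisfy $0\le h_k\le Rc_k/7$, which is all that (12) and (13) require. If some $d_k$ vanishes, we obtain (11). Otherwise, (13) forces $\widetilde\nabla f(x_k)\to0$. The claim then follows from (12) and the consequence of (6)

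$$f(x_k)-m(x_k,d_k)\le5R\big(\|\widetilde\nabla f(x_k)\|+\Delta+L_0R\big).$$

A large initial gradient removes the error term altogether.

**Corollary 1.** *Let $\delta=\pi/2-r>0$, and suppose that*

$$\|\nabla f(x_0)\|>300\Big(\frac{L_0}{L_1}+\Delta\Big)\frac{\ln(4/\delta)}{\delta}.$$

*Then Algorithm 1, run with radius $R'=R+\delta/(2L_1)$, returns a point with $f(\hat x)\le m(x_0,R)$.*

**Proof.** Rescale so that $L_1=1$, and put $G=\|\nabla f(x_0)\|$. By (6), $\|\nabla f\|\ge G/5-L_0\ge G/6$ on $B(x_0,R')$. Following the steepest descent curve for length $\delta/2$ from a minimizer over $B(x_0,R)$ gives

$$m(x_0,R')\le m(x_0,R)-\delta G/12.$$

The error in (11) for radius $R'$ is at most

$$\frac{15\pi}2(L_0+\Delta)\ln\cot\frac\delta4\le24(L_0+\Delta)\ln\frac4\delta\le\frac{\delta G}{12}.\qquad∎$$

## 4. GRADIENT METHOD WITH LOOK-AHEAD FOR $(0,M)$-SMOOTH FUNCTIONS

Now let $L_0=\Delta=0$ and $L_1=M$. Theorem 1 solves (5) with $E=0$, and we ask how close to $x_0$ the output can be kept.

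We rescale the argument so that $M=1$ and $R=r$, and assume that $f$ is nonconstant. By Remark 1, the direction $\nu(x)=\nabla f(x)/\|\nabla f(x)\|$ is defined everywhere. By (3),

$$\angle(\nu(x),\nu(y))\le\|x-y\|. \tag{14}$$

For $0\le d\le1$, put $b(d)=0$. For $1<d<\pi/2$, let $b(d)\in(0,\pi/2)$ be the solution of $b/\sin b=d$. The function $b$ is continuous and nondecreasing, and $b(d)=d\sin b(d)\le d$ in both cases. Define

$$s(d)=d\cos b(d),\qquad S(d)=s(d)-\ln\cos b(d). \tag{15}$$

These functions satisfy

$$s(d)\le1-|d-1|,\qquad S(d)=\int_0^d\frac{dt}{\cos b(t)}. \tag{16}$$

Both relations are clear for $d\le1$. For $d>1$, the first follows from $s+d=b\cot(b/2)\le2$. The second follows from the identity

$$(b\cot b-\ln\cos b)'=\frac{\sin b-b\cos b}{\sin^2b\,\cos b}=\frac{(b/\sin b)'}{\cos b}.$$

Let $u$ minimize $f$ over $B(x,d)$. The direction $\nu(x)$ is within angle $d$ of $\nu(u)$. The next lemma finds a direction that is essentially within angle $b(d)$. It runs the full-step conditional gradient iteration (see [10]) on the smaller ball of radius $s(d)$.

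**Lemma 4.** *Let $0<d<\pi/2$, and let $u$ minimize $f$ over $B(x,d)$. For an integer $N\ge1$, put*

$$w^0=\nu(x),\qquad w^{j+1}=\nu\big(x-s(d)w^j\big),\qquad J(d)=\Big\lceil\frac{12\ln(\pi N)}{\max\{|d-1|,1/N\}}\Big\rceil. \tag{17}$$

*Then $\langle w^{J(d)},\nu(u)\rangle\ge\cos b(d)-3/N$.*

**Proof.** Write $b,s,J$ for the values at $d$. Since $\nabla f(u)\ne0$, the optimality condition gives $u=x-d\,\nu(u)$. Let $\theta_j=\angle(w^j,\nu(u))$. By (14),

$$\theta_{j+1}\le\|d\,\nu(u)-sw^j\|=D(\theta_j),\qquad\text{where }D(\theta)=|d-se^{i\theta}|.$$

The function $D$ increases on $[0,\pi]$. The choice $s=d\cos b$ gives $D(b)=d\sin b=b$. For $\theta\ge b$, the triangle inequality gives $D(\theta)\le b+2s\sin\frac{\theta-b}2$. Thus, the numbers $t_j=\max\{\theta_j-b,0\}$ satisfy

$$t_{j+1}\le2s\sin(t_j/2). \tag{18}$$

Suppose first that $|d-1|>1/N$. By (16) and (18), $t_J\le\pi e^{-J|d-1|}\le1/N$, and the claim follows.

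Now suppose that $|d-1|\le1/N$. The inequality $b/\sin b\ge1+b^2/6$ gives $b\le\sqrt{6/N}$. Next, $s\le1$ and $\sin^{-2}t\ge t^{-2}+\frac13$ on $(0,\pi/2]$. Hence, (18) gives $t_{j+1}^{-2}\ge t_j^{-2}+\frac1{12}$ as long as these numbers are nonzero. Since $J\ge12N$, we obtain $t_J\le N^{-1/2}$. Consequently,

$$\cos\theta_J\ge\cos(b+t_J)\ge\cos b-bt_J-\tfrac12t_J^2\ge\cos b-3/N.\qquad∎$$

**Algorithm 2** (the gradient method with look-ahead, written for $M=1$).

1. Input: $x_0$, $r<\pi/2$, and $\varepsilon\in(0,1]$.
2. Put $K=1/\cos r$, $N=\lceil60K^2/\varepsilon\rceil$, and $\tau=r/N$.
3. For $k=0,\dots,N-1$, perform lines 4 and 5.
4. Put $d_k=r-k\tau$, and compute $w_k=w^{J(d_k)}$ by (17) with $x=x_k$ and $d=d_k$.
5. Put $h_k=(1+\varepsilon/2)\tau/\cos b(d_k)$ and $x_{k+1}=x_k-h_kw_k$.
6. Output: $\hat x=x_N$.

**Theorem 2.** *Let $f$ be nonconstant and $(0,M)$-smooth, and let $r=MR<\pi/2$. Algorithm 2 uses $O(N\ln^2N)$ gradient evaluations, where $N=\lceil60/(\varepsilon\cos^2r)\rceil$. Its output satisfies*

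$$f(\hat x)\le\min_{\|u-x_0\|\le R}f(u),\qquad\|\hat x-x_0\|\le(1+\varepsilon)\frac{S(r)}M.$$

**Proof.** Let $M=1$. We have $\tau\le h_k\le2K\tau\le4K/N$, so $h_k+\tau\le1$. Lemmas 3 and 4 give

$$\begin{aligned}
m(x_{k+1},d_k-\tau)-m(x_k,d_k)
&\le Q\Big[-h_k\Big(\cos b(d_k)-\frac3N\Big)+\tau+3h_k^2\Big]\\
&=Q\Big[-\frac{\varepsilon\tau}2+3h_k\Big(\frac1N+h_k\Big)\Big]\\
&\le Q\tau\Big[-\frac\varepsilon2+\frac{30K^2}N\Big]\le0.
\end{aligned}$$

Therefore, $f(x_N)=m(x_N,0)\le m(x_0,r)$.

By (16), the monotonicity of $b$, and the inequality $r\le S(r)$,

$$\sum_kh_k\le\Big(1+\frac\varepsilon2\Big)\big(S(r)+K\tau\big)\le\Big(1+\frac\varepsilon2\Big)\Big(1+\frac\varepsilon{60}\Big)S(r)\le(1+\varepsilon)S(r).$$

It remains to count the gradients. If $r\le1/2$, each $J(d_k)$ is $O(\ln N)$. Otherwise, the points $d_k$ are at least $1/(2N)$ apart, and a harmonic sum gives

$$\sum_k\frac1{\max\{|d_k-1|,1/N\}}=O(N\ln N).$$

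In both cases, $\sum_k(J(d_k)+1)=O(N\ln^2N)$. ∎

*Remark 3.* We have $S(r)=r$ for $r\le1$ and $S(r)>r$ for $r>1$. For example, $S(1.2)\approx1.28$ and $S(1.5)\approx2.70$. As $r\to\pi/2$, the value $S(r)$ tends to infinity.

## 5. LOWER BOUNDS FOR ARBITRARY METHODS

We consider randomized methods that may query a *local oracle* anywhere in $\mathbb R^n$. The answer of such an oracle at $x$ depends only on the values of $f$ in an arbitrarily small neighborhood of $x$. In particular, it may include the exact function value and all derivatives that exist. We use the classical technique of hiding a direction in high dimension [13].

### 5.1. A Family of Hard Functions

Let $n\ge3$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix $\sigma\in(0,1]$. For a unit vector $v\in\mathbb R^{n-1}$, put

$$\varrho(y)=\|y-(\pi+\sigma)v\|,\qquad H(y)=-\cos\big(\min\{\varrho(y),\pi\}\big),\qquad\Phi_v(t,y)=e^tH(y).$$

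Outside the closed tube $C_v=\{(t,y):\varrho(y)\le\pi\}$, we have $\Phi_v=e^t$. Inside it,

$$\Phi_v\big(t,(\beta+\sigma)v\big)=e^t\cos\beta\qquad\text{for }0\le\beta\le\pi. \tag{19}$$

**Lemma 5.** *The function $\Phi_v$ is $(0,1)$-smooth. For every $\lambda>0$, the function $F=L_0(\lambda\Phi_v-t)$ is $(L_0,1)$-smooth.*

**Proof.** The gradient of $H$ is Lipschitz, and $H^2+\|\nabla H\|^2=1$. Hence, $\|\nabla\Phi_v\|=e^t$.

Outside the tube, the Hessian has norm $e^t$. Inside it, take the $t$-direction, the radial direction, and the tangential directions as a basis. In this basis,

$$e^{-t}\nabla^2\Phi_v=\begin{pmatrix}-\cos\varrho&\sin\varrho\\ \sin\varrho&\cos\varrho\end{pmatrix}\oplus\frac{\sin\varrho}{\varrho}I_{n-2},$$

and this matrix has norm $1$. Thus, $\|\nabla^2\Phi_v\|=\|\nabla\Phi_v\|$ almost everywhere. It follows that

$$\|\nabla^2F\|=\|\nabla F+(L_0,0)\|\le L_0+\|\nabla F\|$$

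almost everywhere. ∎

**Lemma 6.** *Suppose that each $f_v$ coincides outside $C_v$ with a function $\bar f$ independent of $v$. For every method making at most $N$ queries, there is a $v$ such that its output on $f_v$ lies in $C_v$ with probability at most*

$$P=(N+1)e^{-(n-1)\sigma/10}. \tag{20}$$

**Proof.** Draw $v$ uniformly from the unit sphere. If $(t,y)\in C_v$, then $y\ne0$ and

$$2(\pi+\sigma)\langle y,v\rangle\ge\|y\|^2+(\pi+\sigma)^2-\pi^2\ge2\|y\|\sqrt{(\pi+\sigma)^2-\pi^2}.$$

Hence, $\langle y/\|y\|,v\rangle\ge\sqrt{\sigma/5}$. For a unit vector $z$ and $0\le a<1$, the cap $\{v:\langle z,v\rangle\ge a\}$ on the unit sphere of $\mathbb R^{n-1}$ has measure at most $e^{-(n-1)a^2/2}$ [14, Lemma 2.2]. So a fixed point lies in $C_v$ with probability at most $e^{-(n-1)\sigma/10}$.

Fix the internal randomness of the method and run it on $\bar f$. Its queries and output do not depend on $v$, so they all avoid $C_v$ with probability at least $1-P$. In that event, the run on $f_v$ is identical. Averaging over the internal randomness yields the required $v$. ∎

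### 5.2. Sharpness of the Radius, the Distance, and the Error

**Theorem 3.** *Let $n\ge3$, $\sigma\in(0,1]$, and $r'=L_1R-\sigma>0$. Fix a randomized method making at most $N$ queries to a local oracle. In each case below, there is a function of the stated class for which the conclusion holds with probability at least $1-P$, where $P$ is given by (20).*

*(a) If $r'>\pi/2$ and $E>0$ is arbitrary, the function is $(0,L_1)$-smooth and*
$$f(\hat x)>m(x_0,R)+E.$$

*(b) If $r'<\pi/2$, the function is $(0,L_1)$-smooth and*
$$f(\hat x)>m(x_0,R)\quad\text{or}\quad\|\hat x-x_0\|\ge S(r')/L_1.$$

*(c) If $r'<\pi/2$, the function is $(L_0,L_1)$-smooth and*
$$f(\hat x)\ge m(x_0,R)+\frac{L_0}{L_1^2}\ln\frac1{\cos r'}.$$

**Proof.** Shift and rescale so that $x_0=0$ and $L_1=1$. This replaces $L_0$ by $L_0/L_1^2$ and gives $R=r'+\sigma$. By Lemmas 5 and 6, it suffices to verify each conclusion when $\hat x=(\hat t,\hat y)\notin C_v$.

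(a) Put $\beta=\min\{r',\pi\}$ and $f=E\Phi_v/|\cos\beta|$. By (19) with $t=0$, we have $m(0,R)\le-E$. On the other hand, $f(\hat x)>0$.

(b) Take $f=\Phi_v$ and $u=\big(-s(r'),(b(r')+\sigma)v\big)$. Since $s(r')^2+b(r')^2=r'^2$, we have $\|u\|\le R$. By (15) and (19),

$$f(u)=e^{-s(r')}\cos b(r')=e^{-S(r')}.$$

As $f(\hat x)=e^{\hat t}$, the inequality $f(\hat x)\le m(0,R)$ forces $\hat t\le-S(r')$.

(c) Take $f=L_0(\lambda\Phi_v-t)$. Outside the tube,

$$f\ge L_0\min_t(\lambda e^t-t)=L_0(1+\ln\lambda).$$

By (19), $f(0,Rv)=L_0\lambda\cos r'$. Thus,

$$f(\hat x)-m(0,R)\ge L_0(1+\ln\lambda-\lambda\cos r'). \tag{21}$$

Choose $\lambda=1/\cos r'$. ∎

*Remark 4.* If $N=e^{o(n)}$, then $P\to0$ for every fixed $\sigma$. Part (a) therefore shows that the radius $\pi/(2L_1)$ is sharp, and part (b) shows that the distance $S(r)/M$ is sharp. In particular, minimization within the ball is exponentially hard for every fixed $r>1$.

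Part (c) shows that, for $\Delta=0$, the error in Theorem 1 is optimal within a factor of $38$ throughout $0<r<\pi/2$. Indeed, $\sin t$ and $1/\cos t$ both increase on $[0,r]$, so Chebyshev's integral inequality gives

$$\ln\frac1{\cos r}=\int_0^r\frac{\sin t}{\cos t}\,dt\ge\frac{1-\cos r}{r}L_1T\ge\frac4{\pi^2}L_1^2RT,$$

and $15\pi^2/4<38$.

*Remark 5.* For $\Delta=0$, the gradient size required in Corollary 1 has the right order as $\delta\to0$. Let $L_1=1$, $L_0>0$, and $\delta\le1/e$. In (21), take $\sigma=\delta$ and $\lambda=\ln(1/\delta)/(2\delta)$. Then $\|\nabla f(x_0)\|=L_0(\lambda-1)$. Since $\cos r'\le2\delta$, the error is still at least $(1-\ln2)L_0$.

If only $\Delta$-inexact gradients are available, an error of $\Delta R$ is also unavoidable with probability at least $1/2$. The oracle can return zero for both linear functions $\pm\Delta t$.

*Remark 6.* Boundedness of $f$ does not help: parts (a) and (b) hold for bounded functions if the smoothness constant is increased by an arbitrarily small amount.

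**Proof.** Let $L_1=1$. For small $\eta>0$, replace $\Phi_v$ by

$$\Psi(t,y)=A(t)H\Big(\frac y{W(t)}\Big),\qquad W(t)=\sqrt{1+\eta^2\max\{t,0\}^2},\qquad A(t)=\exp\int_0^tW^{-2}.$$

This function is bounded, has a locally Lipschitz gradient, and equals $\Phi_v$ for $t\le0$.

Put $z=y/W$ and $\omega=W'/W$. Then $|\omega|\le\eta/W$ and $|\omega'|\le\eta^2/W^2$ almost everywhere. Also, $\|z\|\le2\pi+1$ wherever the derivatives of $H$ are nonzero. We have

$$\nabla_y\Psi=\frac AW\nabla H,\qquad\partial_t\Psi=\frac A{W^2}H-W'\langle z,\nabla_y\Psi\rangle.$$

Since $H^2+\|\nabla H\|^2=1$ and $W\ge1$, it follows that $\|\nabla\Psi\|\ge(1-O(\eta))A/W^2$.

Differentiate once more, and put $\Lambda=\operatorname{diag}(W^{-2},W^{-1}I_{n-1})$. Then

$$\nabla^2\Psi=A\,\Lambda\begin{pmatrix}H&\nabla H^{\top}\\ \nabla H&\nabla^2H\end{pmatrix}\Lambda+A\cdot O\Big(\frac{|\omega|}W+|\omega'|+\omega^2\Big),$$

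with absolute constants. The middle matrix has norm $1$ by the proof of Lemma 5. Thus, $\|\nabla^2\Psi\|\le(1+O(\eta))A/W^2$, and $\Psi$ is $(0,1+O(\eta))$-smooth.

The proof of Lemma 6 uses only the direction of $y$, so it applies to the widened tube $\{\varrho(y/W)\le\pi\}$. Outside this tube, $\Psi=A(t)\ge e^{\min\{t,0\}}$. The comparison points in (a) and (b) have $t\le0$, so both arguments carry over. ∎

## 6. CONCLUSIONS

Generalized smoothness alone gives a global guarantee on function values up to the radius $\pi/(2L_1)$. Below this radius, the normalized gradient method competes with every point of the ball, even with an inexact gradient. With exact gradients, no method using subexponentially many queries improves its error by more than an absolute factor. Above this radius, no such method has a bounded error.

For $(0,M)$-smooth functions, there are three regimes. If $MR\le1$, the best value in the ball can be matched while staying arbitrarily close to the ball. If $1<MR<\pi/2$, it can still be matched efficiently, and the required distance from the initial point is $S(MR)/M$. If $MR>\pi/2$, matching it takes exponentially many queries, even for bounded functions.

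Two questions remain open. The first is the optimal number of gradient evaluations as $r\to\pi/2$, for which Theorem 1 gives $O(1/(\pi/2-r))$. The second is whether the logarithmic growth of the noise term $\Delta T$ near the critical radius is necessary.
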